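# On the Exact Second-Order Term of the Minimax Cumulative Risk Under Weighted MSE in Analytic Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—When data arrive one at a time and every estimate is charged, the natural benchmark is the minimax cumulative risk. For logarithmic loss it is given by the Clarke–Barron formula. We find its counterpart for the mean squared error (MSE) with a positive definite weight $W$. We assume a regular i.i.d. model, real analytic $W$ and Fisher information $J$, and a compact subanalytic parameter set that is the closure of its interior. We prove that the minimax risk over $n$ rounds is $V^*\log n-(\lambda+o(1))\log\log n$, where $V^*$ is the maximum of $\operatorname{tr}(WJ^{-1})$ and $\lambda$ is a weighted form of the real log canonical threshold. The maximum may be degenerate, non-isolated, or on the boundary. When the maximizer is unique, we determine the risk up to $o(1)$ by a variational principle for a matrix-valued entropy. When it is also interior and nondegenerate, the constant is given by a measured relative entropy, and explicit shrinkage estimators come arbitrarily close to it.**

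## I. Introduction

### A. Motivation

*Minimax parameter estimation* (MPE) judges an estimator by its worst-case risk over a set of parameters [1]. Peng, Li and Huang [2] studied MPE on a restricted set $\mathcal D\subset\mathbb R^l$ under the loss $|a-\theta|^2_{W(\theta)}=(a-\theta)^{\mathrm T}W(\theta)(a-\theta)$. For a sample of size $t$, their expression for the minimax risk is

$$\frac{V^*}{t}-\Theta\big(t^{-\frac{2d+2}{d+2}}\big). \tag{1}$$

Here $V^*$ is the maximum over $\mathcal D$ of $V=\operatorname{tr}(WJ^{-1})$, and the degree $d$ measures how flat $V$ is at its maximum.

In compression, adaptive filtering and online learning, the estimate is used after every observation. The quantity of interest is then

$$R_n=\inf_{\hat\theta_1,\dots,\hat\theta_n}\ \sup_{\theta\in\mathcal D}\ \sum_{t=1}^n\mathbb E_\theta\big|\hat\theta_t(X_1,\dots,X_t)-\theta\big|^2_{W(\theta)}, \tag{2}$$

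where the estimators may depend on $n$. The analogue of (2) for logarithmic loss is the minimax redundancy of universal coding. For smooth families, Clarke and Barron [3] showed that it equals

$$\frac l2\log\frac{n}{2\pi e}+\log\int_{\mathcal D}\sqrt{\det J(\theta)}\,d\theta+o(1). \tag{3}$$

Logarithmic loss corresponds locally to $W=J/2$, for which all parameters and all directions are equally hard. For a general weight this symmetry is lost, and the minimax risk is no longer a channel capacity.

The corrections in (1) are summable, which suggests that $R_n=V^*\log n+O(1)$. This already fails for a coin under squared error. The fixed-sample minimax estimators [4] accumulate $\frac14\log n+O(1)$. Adding $\frac14\log n$ fictitious heads and as many tails gives only $\frac14(\log n-\log\log n)+O(1)$. Thus the shape of $V$ near its maximum has an unbounded effect on (2). We ask: *What is the second-order term of the minimax cumulative risk for a general model, weight and parameter set?*

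### B. Main Contributions

We answer this question for regular models with analytic $J$ and $W$, on compact subanalytic sets that are the closure of their interior (Assumptions R and A below).

- *Exact Second-Order Term:* We prove that $R_n=V^*\log n-(\lambda+o(1))\log\log n$ and give a geometric formula for $\lambda$ (Theorem 8). No condition is placed on the maximizers of $V$. The coefficient vanishes exactly when they have positive volume. If $V$ has a unique maximizer with degrees $d_1,\dots,d_l$ in suitable coordinates, then $\lambda=\sum_i2w_i/d_i$ for explicit weights $w_i$ that sum to $V^*$ (Corollary 9).
- *A Clarke–Barron Formula for General Weights:* If the maximizer is unique, we determine $R_n$ up to $o(1)$ (Theorem 10). A matrix-valued entropy of the prior takes the place of Shannon entropy.
- *Explicit Constant and Estimator:* If the unique maximizer is interior and nondegenerate, the constant is given by the measured relative entropy between the weight and the curvature of $V$ (Corollary 11). An explicit estimator comes within any prescribed additive constant of $R_n$ for large $n$ (Theorem 12).

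Our lower bounds rest on one observation. The cumulative Bayes risks for the weights $W$ and $wJ-W$ add up, with a small error, to a multiple of the mutual information. A good estimator for the second weight therefore gives a lower bound for the first.

### C. Related Works

Second-order minimax theory at a fixed sample size goes back to Levit [5] and Bickel [6]. The role of a non-constant $V$ is studied in [2], [7], and for randomized experiments in [8]. We take the weighted formulation and the idea of a degree from [2], but we use none of its results.

Cumulative risk is well understood for logarithmic loss [3], [9], [10], and in Gaussian and Poisson channels under the loss matched to the channel [11]. For other losses, [12] and [13] give regret bounds of logarithmic order, and the leading term $V^*\log n$ is what local asymptotic minimax theory predicts. The closest results concern individual sequences under quadratic loss. Takimoto and Warmuth [14] found a minimax regret proportional to $\log n-\log\log n+o(1)$; see also [15], [16]. These results rely on exactly solvable quadratic recursions. We know of no earlier determination of the second-order term of (2) for general models and weights.

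Several of our tools are borrowed. The real log canonical threshold is central to Watanabe's theory of singular models [17], where it multiplies $\log n$. Here the model is regular, and a weighted threshold multiplies $\log\log n$. Our matrix entropy is the matrix form of a representation due to Guo, Shamai and Verdú [18], and related entropy matrices appear in [19]. The variational formula for measured relative entropy is from [20]. We also use the Lindeberg method for mutual information, as in [21], and the cell decomposition of Kurdyka and Parusiński [22].

### D. Notations

Logarithms are natural, $L=\log n$, and $X^t=(X_1,\dots,X_t)$. We write $I_l$ for the identity matrix, $\|\cdot\|$ for the operator norm, and $\preceq$ for the positive semidefinite order. Differential entropy, mutual information and relative entropy are $h$, $I(\cdot\,;\cdot)$ and $D(\cdot\|\cdot)$. The positive constants $c,C$ may change from line to line. They never depend on $n$, $t$ or the prior, and they depend on the parameter $\eta$ below only when a subscript says so.

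## II. Preliminaries and Definitions

### A. Regularity and Weighted Size

Let $\Theta\subset\mathbb R^l$ be bounded, open and convex. Let $\mathcal D\subset\Theta$ be nonempty and compact, with convex hull $\mathcal C$. The observations are i.i.d. with law $P_\theta$ and density $p_\theta$. The following assumption is in force throughout.

**Assumption R.**

1. The densities are positive and jointly measurable, $\theta\mapsto P_\theta$ is injective, and $D(P_\theta\|P_{\theta'})$ is bounded on $\Theta\times\Theta$.
2. There are $r_0>0$ and a jointly measurable score $s_\theta$ with $\|s_\theta\|_{L^3(P_\theta)}\le C$ such that, for $|\theta'-\theta|\le r_0$,
$$\big\|p_{\theta'}/p_\theta-1-(\theta'-\theta)^{\mathrm T}s_\theta\big\|_{L^3(P_\theta)}\le C|\theta'-\theta|^2. \tag{4}$$
3. The matrices $J(\theta)=\mathbb E_\theta[s_\theta s_\theta^{\mathrm T}]$ and $W(\theta)$ are symmetric, Lipschitz and uniformly positive definite on $\Theta$.

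The conditions on the model hold, for example, for a minimal exponential family when $\overline\Theta$ lies in the interior of the natural parameter space. The main results also need the following.

**Assumption A.** $J$ and $W$ are real analytic. The set $\mathcal D$ is subanalytic and is the closure of its interior.

Compact sets defined by finitely many analytic inequalities are subanalytic, so corners and cusps are allowed. Put

$$G=J^{-1/2}WJ^{-1/2},\quad V=\operatorname{tr}G,\quad U=V^*-V,\quad \mathcal S_\epsilon=\{\theta\in\mathcal D:U(\theta)\le\epsilon\}. \tag{5}$$

The set of maximizers is $\mathcal S=\mathcal S_0$. We measure $\mathcal S_\epsilon$ by the slightly bent ellipsoids that fit inside it.

**Definition 1 (Weighted Size).** *Let $0<\eta\le\frac12$, and let $\mathbb B$ be the closed unit ball. An $\eta$-bent ellipsoid is a pair $(\Psi,K)$, where $0\prec K\preceq\eta^2I_l$ and $\Psi:\mathbb R^l\to\mathbb R^l$ is such that $\Psi-\mathrm{id}$ is $\eta$-Lipschitz. We identify it with the set $\Psi(K^{1/2}\mathbb B)$. If its center $z=\Psi(0)$ lies in $\Theta$, its weighted size is*

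$$\omega(z,K)=\operatorname{tr}\Big[G(z)\log\big(J^{1/2}(z)KJ^{1/2}(z)\big)\Big]. \tag{6}$$

*We write $\Lambda_\eta(\epsilon)$ for the supremum of $\omega$ over the $\eta$-bent ellipsoids contained in $\mathcal S_\epsilon$.*

Suppose that the ellipsoid has unit axes $e_i$ and semi-axis lengths $r_i$ in the metric $J(z)$. Then $\omega=\sum_i|e_i|^2_{W(z)}\log r_i^2$. So $\omega$ is a log-volume in which each axis counts according to the cost of an error along it.

### B. Efficient Estimators and Matrix Entropy

The next lemma is a version of the classical one-step construction [24]. It is proved in Appendix A.

**Lemma 2.** *There is a bounded vector statistic $f$ whose mean $F(\theta)=\mathbb E_\theta f(X)$ satisfies*

$$|F(\theta)-F(\theta')|\ge c|\theta-\theta'|,\qquad\theta,\theta'\in\mathcal C. \tag{7}$$

*There are also uniformly bounded estimators $\bar\theta_t(X^t)$ and $T_t(X^t)$ such that, for all $\theta\in\mathcal C$,*

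$$\begin{gathered}\mathbb E_\theta|\bar\theta_t-\theta|^4\le Ct^{-2},\qquad|\mathbb E_\theta T_t-\theta|\le Ct^{-2/3},\\ \mathbb E_\theta(T_t-\theta)(T_t-\theta)^{\mathrm T}\preceq t^{-1}J^{-1}(\theta)+Ct^{-4/3}I_l.\end{gathered} \tag{8}$$

Let $\xi\sim\nu$ have finite second moments, and let $N$ be an independent standard Gaussian vector. Put $M_\nu(t)=\mathbb E\operatorname{Cov}(\xi\mid\sqrt t\,\xi+N)$, and let $\nu^{(\tau)}$ be the law of $\xi+N/\sqrt\tau$.

**Definition 3 (Matrix Entropy).** *If $h(\nu)$ is finite, let*

$$\mathbf H(\nu)=\lim_{\tau\to\infty}\Big[\int_0^\tau M_\nu(t)\,dt-(\log\tau)I_l\Big]. \tag{9}$$

**Lemma 4.** *The limit (9) exists and has the following properties.*

*(a) $\operatorname{tr}\mathbf H(\nu)=2h(\nu)-l\log2\pi e$ and $\mathbf H(\nu)\preceq\log\operatorname{Cov}(\nu)$.*

*(b) Multiplying $\xi$ by $a>0$ adds $(\log a^2)I_l$ to $\mathbf H$.*

*(c) $\mathbf H(\nu^{(\tau)})=\int_0^\tau M_\nu(t)\,dt-(\log\tau)I_l$, even if $h(\nu)=-\infty$. If $h(\nu)$ is finite, then $\mathbf H(\nu^{(\tau)})\succeq\mathbf H(\nu)$.*

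*(d) If $\nu=(1-q)\nu_1+q\nu_2$, then $\mathbf H(\nu)\preceq(1-q)\mathbf H(\nu_1)+q\mathbf H(\nu_2)+C\sqrt q\,I_l$.*

*Proof.* Let $\Sigma=\operatorname{Cov}(\nu)$. Comparison with the best linear estimator shows that $\Sigma(I_l+t\Sigma)^{-1}-M_\nu(t)\succeq0$. By the I-MMSE relation [18], the trace of this difference integrates over $(0,\infty)$ to $\log\det(2\pi e\Sigma)-2h(\nu)$. This gives the existence of the limit and (a). Part (b) is a change of variable in (9).

For (c), let $\mathbf J(s)$ be the Fisher information matrix of the density of $\xi+\sqrt sN$. Brown's identity states that $\mathbf J(1/t)=tI_l-t^2M_\nu(t)$. Hence the bracket in (9) equals

$$\lim_{S\to\infty}\Big[(\log S)I_l-\int_{1/\tau}^S\mathbf J(s)\,ds\Big].$$

Replacing $\nu$ by $\nu^{(\tau)}$ shifts the argument of $\mathbf J$ by $1/\tau$, which gives the identity. The bracket decreases in $\tau$, which gives the inequality.

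For (d), revealing the component can only decrease $M_\nu$. So $\mathbf H(\nu)-(1-q)\mathbf H(\nu_1)-q\mathbf H(\nu_2)\succeq0$. By (a), its trace is at most twice the binary entropy of $q$. □

## III. Characterization of the Cumulative MPE Risk Under Weighted MSE

### A. Bayes Risks and Mutual Information

For a prior $\mu$ on $\mathcal D$, let $B_t(\mu)$ be the Bayes risk based on $X^t$, and let $\beta_n(\mu)=\sum_{t=1}^nB_t(\mu)$. All Bayes estimates lie in a fixed ball. A sequence $(\hat\theta_t)$ is a single decision rule for the experiment in which $t$ is drawn uniformly and $X^t$ is observed. The minimax theorem for dominated experiments with compact actions and continuous convex loss [24] therefore gives

$$R_n=\sup_\mu\beta_n(\mu). \tag{10}$$

Using $T_t$ at every step gives

$$\beta_n(\mu)\le L\int V\,d\mu+C. \tag{11}$$

Let $m_t=\mathbb E[\theta\mid X^t]$. Conditional expectation is a contraction in $L^4$, so comparison with $\bar\theta_t$ gives

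$$\mathbb E|\theta-m_t|^4\le C(t+1)^{-2}. \tag{12}$$

The same bound holds if we condition on further variables.

The Bayes estimate differs from $m_t$ by

$$\mathbb E[W(\theta)\mid X^t]^{-1}\,\mathbb E\big[(W(\theta)-W(m_t))(\theta-m_t)\mid X^t\big].$$

This vector has norm at most $C\,\mathbb E[|\theta-m_t|^2\mid X^t]$. Since $\mathcal D$ is bounded, it follows that

$$0\le\mathbb E|\theta-m_t|^2_{W(\theta)}-B_t(\mu)\le C\,\mathbb E|\theta-m_t|^3. \tag{13}$$

With $\sigma^2=\operatorname{tr}\operatorname{Cov}(\mu)$, these errors satisfy

$$\sum_{t\ge0}\mathbb E|\theta-m_t|^3\le C\sum_{t\ge0}\min\{\sigma^2,(t+1)^{-3/2}\}\le C\sigma^{2/3}. \tag{14}$$

**Lemma 5.** *Let $\theta\sim\mu$ take values in $\mathcal D$ and have mean $m$, and let $X\sim P_\theta$. Then*
$$I(\theta;X)=\tfrac12\mathbb E|\theta-m|^2_{J(m)}+O\big(\mathbb E|\theta-m|^3\big),$$
*uniformly in $\mu$.*

*Proof.* Let $P_\mu$ be the mixture, and let $\kappa=\mathbb E|\theta-m|^3$. We have $I(\theta;X)=\mathbb ED(P_\theta\|P_m)-D(P_\mu\|P_m)$.

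For $u\ge-1$, $(1+u)\log(1+u)=u+u^2/2+O(|u|^3)$. So (4) gives $D(P_\theta\|P_m)=\frac12|\theta-m|^2_{J(m)}+O(|\theta-m|^3)$ when $|\theta-m|\le r_0$. For other $\theta$ this holds by boundedness.

It remains to show that $D(P_\mu\|P_m)\le C\kappa$. Let $q=\mu(|\theta-m|>r_0)\le C\kappa$. If $q\ge\frac12$, boundedness suffices. Otherwise let $\mu'$ be $\mu$ conditioned on $|\theta-m|\le r_0$. Its mean is within $Cq$ of $m$. By convexity and (4),

$$D(P_\mu\|P_m)\le\chi^2(P_{\mu'}\|P_m)+Cq\le C\big(q+\mathbb E|\theta-m|^2\big)^2+Cq\le C\kappa.\qquad\square$$

Fix $w$ so large that $W'=wJ-W$ is uniformly positive definite. This *complementary weight* also satisfies Assumption R. We write $\beta_n'$ and $\omega'$ for the quantities computed with it, and note that $G'=wI_l-G$ and $V'=wl-V$.

**Lemma 6.** *If $h(\mu)$ is finite, then*

$$\beta_n(\mu)+\beta_n'(\mu)\ge w\Big[l\log\frac n{2\pi e}+2h(\mu)-\log\det\int J^{-1}d\mu\Big]-C(\sigma^{2/3}+n^{-1/3}). \tag{15}$$

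*Proof.* Apply (13) to both weights and Lemma 5 to the posterior. This gives

$$B_t(\mu)+B_t'(\mu)\ge2w\,I(\theta;X_{t+1}\mid X^t)-C\,\mathbb E|\theta-m_t|^3.$$

Also $I(\theta;X_1)\le C\sigma^2$. By the chain rule and (14), the left side of (15) is at least $2wI(\theta;X^n)-C\sigma^{2/3}$. Finally, $I(\theta;X^n)\ge h(\mu)-h(\theta-T_n)$. Bound the last entropy by the Gaussian maximum entropy inequality and (8). □

**Lemma 7.** *If $\mu$ is a mixture of priors $\mu_1,\dots,\mu_k$, then $\beta_n(\mu)\le\max_j\beta_n(\mu_j)+C(1+\log k)$.*

*Proof.* Let $Z$ be the index of the component, and let $\tilde m_t=\mathbb E[\theta\mid X^t,Z]$. By (12), replacing $W(\theta)$ with $W(m_t)$ changes the average risks of $m_t$ and $\tilde m_t$ by $O(t^{-3/2})$. Orthogonality and (13) then give

$$B_t(\mu)\le\mathbb EB_t(\mu_Z)+C\,\mathbb E|m_t-\tilde m_t|^2+Ct^{-3/2}.$$

By (4), $F$ has a first-order expansion with a uniformly quadratic remainder. So (12) shows that $\mathbb E[f(X_{t+1})\mid X^t]-F(m_t)$ has mean square $O(t^{-2})$. The same holds for $\mathbb E[f(X_{t+1})\mid X^t,Z]-F(\tilde m_t)$. By (7) and Pinsker's inequality,

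$$\mathbb E|m_t-\tilde m_t|^2\le C\,I(Z;X_{t+1}\mid X^t)+Ct^{-2}.$$

These mutual informations sum to at most $\log k$. □

### B. Main Results

**Theorem 8.** *Under Assumptions R and A, the limits*

$$\lambda=\lim_{\eta\to0}\liminf_{\epsilon\to0}\frac{\Lambda_\eta(\epsilon)}{\log\epsilon}=\lim_{\eta\to0}\limsup_{\epsilon\to0}\frac{\Lambda_\eta(\epsilon)}{\log\epsilon} \tag{16}$$

*exist, agree and lie in $[0,\infty)$. Moreover,*

$$R_n=V^*\log n-(\lambda+o(1))\log\log n. \tag{17}$$

By [25], $\operatorname{vol}(\mathcal S_\epsilon)\sim c\,\epsilon^\gamma|\log\epsilon|^{m-1}$ for a rational $\gamma\ge0$ and an integer $m\ge1$. The number $\gamma$ is the real log canonical threshold of $U$ on $\mathcal D$.

**Corollary 9.** *Under the same assumptions, the following hold.*

*(a) Let $g_-$ and $g_+$ be the smallest and largest eigenvalues of $G$ over $\mathcal S$. Then $2g_-\gamma\le\lambda\le2g_+\gamma$. In particular, $\lambda=0$ if and only if $\operatorname{vol}(\mathcal S)>0$.*

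*(b) Let $\mathcal S=\{\theta^*\}$. Let $\phi$ be a local $C^1$ diffeomorphism with $\phi(0)=\theta^*$ that maps the positive orthant near $0$ into $\mathcal D$. Suppose that $U(\phi(y))\asymp\sum_i|y_i|^{d_i}$ for small $y$ with $\phi(y)\in\mathcal D$, where $d_1\ge\dots\ge d_l>0$. Let $e_1,\dots,e_l$ be the Gram–Schmidt orthonormalization of $\partial_1\phi(0),\dots,\partial_l\phi(0)$ in the metric $J(\theta^*)$. Then*

$$\lambda=\sum_{i=1}^l\frac{2w_i}{d_i},\qquad w_i=e_i^{\mathrm T}W(\theta^*)e_i. \tag{18}$$

When $\mathcal S=\{\theta^*\}$, we *normalize* by an affine change of parameter so that $\theta^*=0$ and $J(0)=I_l$. The weight is transformed accordingly, which leaves $R_n$ and $V$ unchanged. We write $G_*=W(0)$ and define

$$\mathcal F_L(\mu)=\operatorname{tr}[G_*\mathbf H(\mu)]-L\int U\,d\mu,\qquad\Phi(L)=\sup_\mu\mathcal F_L(\mu), \tag{19}$$

where the supremum is over priors on $\mathcal D$ with finite entropy.

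**Theorem 10.** *Under Assumptions R and A, if $V$ has a unique maximizer in $\mathcal D$, then*

$$R_n=V^*\log n+\Phi(\log n)+o(1). \tag{20}$$

For positive definite $G$ and $Q$, the *measured relative entropy* [20] is

$$D_{\mathrm M}(G\|Q)=\max_{(u_i)}\sum_{i=1}^l u_i^{\mathrm T}Gu_i\,\log\frac{u_i^{\mathrm T}Gu_i}{u_i^{\mathrm T}Qu_i}, \tag{21}$$

where the maximum is over orthonormal bases of $\mathbb R^l$.

**Corollary 11.** *Suppose that the assumptions of Theorem 10 hold.*

*(a) If $G_*=gI_l$, which is always the case when $l=1$, then*

$$R_n=V^*\log\frac n{2\pi e}+2g\log\int_{\mathcal D}n^{-U(\theta)/(2g)}\sqrt{\det J(\theta)}\,d\theta+o(1). \tag{22}$$

*(b) If $\theta^*$ is interior and $Q=\frac12\nabla^2U(0)\succ0$ in normalized coordinates, then*

$$R_n=V^*\log\frac{n}{e\log n}+D_{\mathrm M}(G_*\|Q)+o(1). \tag{23}$$

Formula (22) has the form of (3), with Jeffreys' prior tilted toward the hardest parameter.

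In case (b), take a maximizing basis for $D_{\mathrm M}(G_*\|Q)$ and put $K_*=\sum_i\frac{u_i^{\mathrm T}G_*u_i}{u_i^{\mathrm T}Qu_i}u_iu_i^{\mathrm T}$. For $\delta\in(0,1)$ and $r>0$, define in normalized coordinates

$$\hat\theta_t=\begin{cases}tK_*\big(tK_*+(1-\delta)L\,I_l\big)^{-1}T_t,&\text{if }t\le\sqrt L\text{ or }|\bar\theta_t|\le r,\\ T_t,&\text{otherwise.}\end{cases} \tag{24}$$

**Theorem 12.** *In the setting of Corollary 11(b), fix $\delta\in(0,1)$ and then a sufficiently small $r$. The maximal cumulative risk of (24) is at most $R_n+V^*\log\frac1{1-\delta}+o(1)$.*

*Proof.* Theorems 8, 10 and 12 and Corollaries 9 and 11 are proved in Appendix A. □

**Remark 13.** *Theorems 8 and 10 extend to any continuous loss $\ell$ on $\mathcal D\times\mathcal C$ with $\ell(\theta,a)\ge c|a-\theta|^2$ and $\ell(\theta,a)=|a-\theta|^2_{W(\theta)}+O(|a-\theta|^3)$, if randomized estimators with values in $\mathcal C$ are used.*

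Indeed, comparison with $m_t$ shows that a Bayes action $a$ for $\ell$ satisfies $|a-m_t|^2\le C\,\mathbb E[|\theta-m_t|^2\mid X^t]$. By (13) and (14), the two cumulative Bayes risks differ by $O(\sigma^{2/3})$. This is always $O(1)$. If the maximizer is unique, (11) and (17) show that it is $o(1)$ for priors within $O(1)$ of optimal.

### C. Example

We first take the trinomial model of [2], kept away from the boundary of the simplex. Let $\theta=(p_1,p_2)$, $p_3=1-p_1-p_2$, and $\mathcal D=\{p_1+2p_2\le1,\ \min_ip_i\ge1/10\}$.

(i) For $W=I_2$, the maximum $V^*=9/20$ is attained at the boundary point $(2/5,3/10)$. The degree is $2$ along the edge direction $v=(2,-1)^{\mathrm T}$ and $1$ across the edge. Since $|v|^2=5$ and $v^{\mathrm T}Jv=50/3$, we get $w_1=3/10$ and $w_2=3/20$. By (18),

$$R_n=\tfrac9{20}\log n-\big(\tfrac35+o(1)\big)\log\log n.$$

(ii) For the loss $\sum_{i=1}^3(\hat p_i-p_i)^2$, the maximizer is $(1/3,1/3)$. In normalized coordinates, $G_*=I_2/3$, $U(\theta)=|\theta|^2/3$, and $\mathcal D$ is locally a half-plane. By (22),

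$$R_n=\tfrac23\log\frac n{2e\log n}+o(1).$$

(iii) Now let $P_\theta=\mathcal N(\theta,I_2)$ and $\mathcal D=[-\frac12,\frac12]^2$. For $a,b>0$, let $W(\theta)=(1-\theta_1^2\theta_2^2-\theta_1^6-\theta_2^6)\operatorname{diag}(a,b)$. The set $\mathcal S_\epsilon$ is covered by $O(\log\frac1\epsilon)$ centered rectangles with sides $r_1r_2\asymp\epsilon^{1/2}$ and $r_i\le C\epsilon^{1/6}$. It also contains a fixed multiple of each of them. Lemma 7 and Lemma 14 below, applied as in the proof of Theorem 8, give

$$\lambda=\tfrac13\max(a,b)+\tfrac23\min(a,b).$$

Here the weight decides which part of $\mathcal S_\epsilon$ is least favorable, and $\lambda$ is not linear in the weight.

## IV. Conclusion

For regular analytic problems, the second-order term of the minimax cumulative risk is $-\lambda\log\log n$, where $\lambda$ is a weighted measure of the nearly hardest parameters. When the hardest parameter is unique, a matrix entropy determines the risk up to $o(1)$. We have not treated semidefinite weights, nor the constant term when there are several maximizers.

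## Appendix A: Full Proof of Main Results

### A. The Preliminary Estimators

*Proof of Lemma 2.* The uniform expansion (4) makes $\theta\mapsto p_\theta$ a $C^1$ map into $L^1$. The map is injective, and so is its derivative because $J\succ0$. Hence the quotients $(p_{\theta'}-p_\theta)/|\theta'-\theta|$, for distinct $\theta,\theta'\in\mathcal C$, lie in a compact subset of $L^1\setminus\{0\}$. Each point of that set has a neighborhood on which the integral against some bounded function stays away from zero. A finite subcover gives $f$ and (7).

Let $\bar\theta_t$ minimize $|F(\theta)-t^{-1}\sum_{i\le t}f(X_i)|$ over $\mathcal C$. The fourth-moment bound follows from (7) and the boundedness of $f$.

For $t<8$ put $T_t=\bar\theta_t$. Otherwise let $k=\lfloor t^{2/3}\rfloor$ and $z=\bar\theta_k$, and put

$$\Delta=\frac1{t-k}\sum_{i=k+1}^tJ^{-1}(z)s_z(X_i),\qquad T_t=z+\Delta\,\mathbb 1\{|\Delta|\le1\}.$$

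The event $|z-\theta|>r_0$ has probability $O(k^{-2})$ and contributes that much to each moment. Outside it, (4) and Hölder's inequality give, for fixed $z$,

$$\mathbb E_\theta s_z=J(z)(\theta-z)+O(|\theta-z|^2),\qquad\mathbb E_\theta s_zs_z^{\mathrm T}=J(z)+O(|\theta-z|).$$

So, given $z$, the vector $z+\Delta-\theta$ has mean $O(|\theta-z|^2)$ and covariance at most $(J^{-1}(\theta)+C|\theta-z|I_l)/(t-k)$. Also $\mathbb E[|\Delta|^2\mid z]\le C(|\theta-z|^2+t^{-1})$.

Truncation changes the conditional mean by at most $\mathbb E[|\Delta|^2\mid z]$. It increases the conditional second-moment matrix by at most $|\theta-z|^2\,\mathbb E[|\Delta|^2\mid z]\,I_l$. Averaging over $z$ gives a bias of $O(k^{-1})$ and a second-moment excess of $O(kt^{-2}+k^{-1/2}t^{-1}+k^{-2})=O(t^{-4/3})$. □

### B. The Risk on a Bent Ellipsoid

From now on, $\eta$ is smaller than a fixed constant. The semi-axes in Definition 1 are bounded and their weights are bounded below. Hence

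$$\log\|K^{-1}\|\le C\big(C-\omega(z,K)\big). \tag{25}$$

**Lemma 14.** *Let $E=(\Psi,K)$ be an $\eta$-bent ellipsoid that meets $\mathcal D$, with weighted size $\omega$ and $\|K^{-1}\|\le n$. Every prior $\mu$ on $E\cap\mathcal D$ satisfies*

$$\beta_n(\mu)\le L\int V\,d\mu+\omega+C\big(1+\eta\log\|K^{-1}\|\big). \tag{26}$$

*If $E\subset\mathcal D$, the uniform prior on $E$ satisfies*

$$\beta_n(\mu)\ge L\int V\,d\mu+\omega-C\big(1+\eta\log\|K^{-1}\|\big). \tag{27}$$

*Proof.* The map $\Psi$ is a bijection, and $\Psi^{-1}-\mathrm{id}$ is $2\eta$-Lipschitz. Let $\tau=\lceil\|K^{-1}\|\rceil$. Change coordinates linearly so that $J(z)=I_l$ at the center $z$. This affects only the constants. Let $r_i^2$ be the eigenvalues of $K$ in the new coordinates.

For $t\le\tau$, use the estimator

$$\hat\theta_t=\Psi\big(A_t\Psi^{-1}(T_t)\big),\qquad A_t=tK(I_l+tK)^{-1}.$$

For $\theta\in E$,

$$|(I_l-A_t)\Psi^{-1}(\theta)|\le b_t:=\max_i\frac{r_i}{1+tr_i^2}\le t^{-1/2}.$$

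The Lipschitz bounds therefore give

$$|\hat\theta_t-\theta-A_t(T_t-\theta)|\le C(\eta|T_t-\theta|+b_t).$$

Since $|\theta-z|\le C\eta$, it follows from (8) that the risk at time $t$ is at most

$$t^{-1}\operatorname{tr}[G(z)A_t^2]+C\big(\eta t^{-1}+t^{-4/3}+b_tt^{-1/2}\big).$$

We now sum over $t\le\tau$. First,

$$\sum_tb_tt^{-1/2}\le\sum_i\int_0^\infty\frac{r_i\,dt}{\sqrt t\,(1+tr_i^2)}=l\pi.$$

Second, since $\tau r_i^2\ge c$, splitting the sum at $t=r_i^{-2}$ gives

$$\sum_{t\le\tau}\frac1t\Big(\frac{tr_i^2}{1+tr_i^2}\Big)^2\le\log(\tau r_i^2)+C.$$

The first $\tau$ rounds thus cost at most $V(z)\log\tau+\omega+C(1+\eta\log\tau)$. For $t>\tau$ use $T_t$, at a total cost of at most $V(\theta)\log(n/\tau)+C$. As $|V(z)-V(\theta)|\le C\eta$, this proves (26).

The uniform prior has $2h(\mu)\ge\log\det K-C$. By Lemma 6,

$$\beta_n(\mu)\ge w(lL+\log\det K)-\beta_n'(\mu)-C.$$

Apply (26) to the complementary weight. Since $V'=wl-V$ and $\omega'=w\log\det K-\omega+O(1)$, we obtain (27). □

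### C. Covering by Bent Ellipsoids

In this part, *definable* means globally subanalytic. We use the following standard facts [26].

- Definable sets are closed under first-order constructions.
- A definable function is $C^1$ outside a definable set of lower dimension.
- A positive definable function of $\epsilon>0$ is at least $c\epsilon^p$ near $0$, for some $p$.
- A function of one variable that is defined from definable functions and the logarithm by a first-order formula has a limit in $[-\infty,\infty]$ at $0^+$. This follows from the o-minimality of $\mathbb R_{\mathrm{an},\exp}$.

We also use the decomposition of [22, Prop. 1.4], restated in [23, Thm. 2.14].

> Given finitely many definable families of subsets of $\mathbb R^k$ with parameter $\alpha$, there is a partition of $\mathbb R^k$ into finitely many definable families of cells, compatible with the given sets. After an orthogonal map independent of $\alpha$, each nonempty cell is L-regular, with a constant depending only on $k$.

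An open L-regular cell is the region between two $C^1$ functions with bounded gradient, possibly infinite, over an open L-regular cell of $\mathbb R^{k-1}$. The other cells are graphs of $C^1$ maps with bounded derivative over open cells of lower dimension. Any two points of a cell are joined in it by a path at most $C_k$ times as long as their distance. In particular, the defining functions are $C_k$-Lipschitz.

**Lemma 15.** *Under Assumption A, for each $\eta$ there is a definable family $\mathcal B_\eta$ of $\eta$-bent ellipsoids with the following property. For all $\epsilon$ and all $\delta<c\eta$, the set $\mathcal S_\epsilon$ is covered by at most $C_\eta\log^l(1/\delta)$ sets $\Psi(6\sqrt l\,K^{1/2}\mathbb B)$ with $(\Psi,K)\in\mathcal B_\eta$ and $\|K^{-1}\|\le C\delta^{-2}$. Each of these pairs is either*

- *inscribed: $\Psi(K^{1/2}\mathbb B)\subset\mathcal S_\epsilon$, or*
- *thin: $\|K^{-1}\|\ge c\delta^{-2}$.*

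*Proof.* We prove the following claim by induction on $k$.

*Claim.* Let $(E_\alpha)$ be a definable family of subsets of $\mathbb R^k$ with diameters at most $\eta$. There is a definable family of maps $\Gamma=A+\psi$, where $A$ is linear, $\|A^{\pm1}\|\le C_k$ and $\psi$ is $C_k\eta$-Lipschitz, with the following property. For $\delta<\eta/2$, each $E_\alpha$ is covered by $O(\log^k(1/\delta))$ boxes $\Gamma(\prod_i[0,2r_i])$ with $\delta\le r_i\le\eta$, uniformly in $\alpha$. Each box has either $\min_ir_i=\delta$ or $\Gamma(\prod_i(0,r_i))\subset E_\alpha$.

The case $k=0$ is trivial. For the induction step it suffices to treat one family of cells contained in $E_\alpha$. After an orthogonal map, such a cell is either a band

$$\{(x',x_k):x'\in B,\ a(x')<x_k<a(x')+u(x')\}$$

or the graph of $a$ over a set $B\subset\mathbb R^{k-1}$. In the second case put $u=0$. The function $a$ is $C_k$-Lipschitz. Extend it to $\mathbb R^{k-1}$ by McShane's formula, which preserves definability.

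We next make $a$ nearly linear. Partition the range of $\nabla a$ into finitely many fixed sets of diameter at most $\eta$. Decompose $\mathbb R^{k-1}$ compatibly with their preimages and with the set where $a$ is not $C^1$. The closures of the open cells cover $\mathbb R^{k-1}$. On each closure, the path property gives

$$a(x')=v^{\mathrm T}x'+\tilde a(x'),$$

where $|v|\le C_k$ and $\tilde a$ is $C_k\eta$-Lipschitz. Replace $B$ by its intersection with one such closure, and extend $\tilde a$ by McShane's formula.

Now apply the induction hypothesis to the family $\{x'\in B:s\le u(x')\le s'\}$, with parameters $(\alpha,s,s')$. The range of $u$ is covered by $[0,2\delta]$, for which we set $r_k=\delta$, and by the $O(\log(1/\delta))$ intervals $[r_k,2r_k]$ with $r_k=2^j\delta\le\eta$ and $j\ge1$. For each resulting box $(\Gamma',r')$ in the base, put

$$\Gamma(y',y_k)=\big(\Gamma'(y'),\ y_k+v^{\mathrm T}\Gamma'(y')+\tilde a(\Gamma'(y'))\big),\qquad r=(r',r_k).$$

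These maps have the required form, and the boxes cover the band or graph. If $\min_ir_i>\delta$, then the inner box of the base lies in $B\cap\{u\ge r_k\}$. Hence $\Gamma(\prod_i(0,r_i))$ lies in the band. This proves the claim.

To deduce the lemma, cut $\mathcal S_\epsilon$ by a fixed grid of cubes of diameter $c\eta$, and apply the claim with $c\eta$ in place of $\eta$. To each box associate

$$\Psi(x)=\Gamma(r/2+A^{-1}x),\qquad K=\tfrac1{16}A\operatorname{diag}(r_i^2)A^{\mathrm T}.$$

Then $\Psi(K^{1/2}\mathbb B)\subset\Gamma(\prod_i(0,r_i))$ and $\Gamma(\prod_i[0,2r_i])\subset\Psi(6\sqrt l\,K^{1/2}\mathbb B)$. Let $\mathcal B_\eta$ consist of all these pairs, as $\Gamma$ ranges over its family and $r$ ranges over $(0,c\eta]^l$. □

### D. The Second-Order Term

*Proof of Theorem 8.* We begin with the lower bound. Since $\mathcal D$ is the closure of its interior, the inradius of $\mathcal S_\epsilon$ is a positive definable function. So $\mathcal S_\epsilon$ contains a ball of radius $c\epsilon^p$, and for small $\epsilon$,

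$$-C\log(1/\epsilon)\le\Lambda_\eta(\epsilon)\le C.$$

Let $1/(2L)\le\epsilon\le1/L$. By (25), a bent ellipsoid within $1$ of the supremum $\Lambda_\eta(\epsilon)$ has $\|K^{-1}\|\le n$ for large $n$. From (10), (25) and (27),

$$R_n\ge V^*L+(1+C\eta)\Lambda_\eta(\epsilon)-C\ge V^*L-C\log L. \tag{28}$$

For the upper bound, let $\Lambda^0_\eta(\epsilon)\le\Lambda_\eta(\epsilon)$ be the supremum of $\omega$ over the members of $\mathcal B_\eta$ contained in $\mathcal S_\epsilon$. Put $\epsilon_n=(\log L)^2/L$ and $\delta=e^{-(\log L)^2}$. By Lemma 15, every prior is a mixture of one prior on $\mathcal D\setminus\mathcal S_{\epsilon_n}$ and at most $C_\eta(\log L)^{2l}$ priors on the covering sets.

We bound $\beta_n-V^*L$ for each component. On the covering sets we use (25) and (26), with $36lK$ and $6\sqrt l\,\eta$ in place of $K$ and $\eta$.

- On $\mathcal D\setminus\mathcal S_{\epsilon_n}$, (11) gives at most $-(\log L)^2+C$.
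- For a thin pair we get at most $-c(\log L)^2+C$.
- For an inscribed pair we get at most $(1-C\eta)\Lambda^0_\eta(\epsilon_n)+C$.

By Lemma 7, mixing adds $O_\eta(\log\log L)$ to the largest of these bounds. In view of (28), the third bound is the largest for large $n$. Hence

$$R_n\le V^*L+(1-C\eta)\Lambda^0_\eta(\epsilon_n)+O_\eta(\log\log L). \tag{29}$$

The function $\Lambda^0_\eta$ is defined from definable data and the logarithm. Therefore $\lambda_\eta=\lim_{\epsilon\to0}\Lambda^0_\eta(\epsilon)/\log\epsilon$ exists. It is nonnegative, and by (28) and (29) it is bounded uniformly in $\eta$. With $x_n=(V^*L-R_n)/\log L$, the same two inequalities give

$$(1-C\eta)\lambda_\eta\le\liminf_nx_n\le\limsup_nx_n\le(1+C\eta)\lambda_\eta.$$

Letting $\eta\to0$ shows that $x_n$ converges to some $\lambda$ and that $\lambda_\eta\to\lambda$.

Finally, use (28) with $n=\lfloor e^{1/\epsilon}\rfloor$, together with $\Lambda^0_\eta\le\Lambda_\eta$. All limit points of $\Lambda_\eta(\epsilon)/\log\epsilon$ then lie between $\lambda/(1+C\eta)$ and $\lambda_\eta$. This proves (16). □

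*Proof of Corollary 9.* (a) Every bent ellipsoid in $\mathcal S_\epsilon$ has $\frac12\log\det K\le\log\operatorname{vol}(\mathcal S_\epsilon)+C$. Apply Lemma 15 with $\delta=e^{-\log^2\epsilon}$. The thin sets have negligible total volume, so some inscribed pair attains this bound up to $O_\eta(\log\log\frac1\epsilon)$. The centers approach $\mathcal S$ as $\epsilon\to0$, and so

$$(g_++o(1))\log\det K-C\le\omega\le(g_--o(1))\log\det K+C.$$

This gives the bounds on $\lambda$. Since volumes are bounded, $\gamma=0$ exactly when $\operatorname{vol}(\mathcal S_\epsilon)$ has a positive limit.

(b) Let $A=D\phi(0)$, $P=\operatorname{diag}(\epsilon^{1/d_i})$ and $K_\epsilon=AP^2A^{\mathrm T}$. The map $\phi\circ A^{-1}-\mathrm{id}$ is $\eta$-Lipschitz on a small ball, and it extends from there with the same constant. So, for small $\epsilon$, the set $\mathcal S_\epsilon$ contains an $\eta$-bent ellipsoid of shape $cK_\epsilon$ and is contained in one of shape $CK_\epsilon$. Their centers $z$ tend to $\theta^*$.

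Write $J^{1/2}(z)A=OT$, with $O$ orthogonal and $T$ upper triangular. The diagonal of $P$ is nonincreasing, so $P^{-1}TP$ and its inverse are bounded. Hence $J^{1/2}(z)K_\epsilon J^{1/2}(z)$ lies between two constant multiples of $OP^2O^{\mathrm T}$. The logarithm is operator monotone, so

$$\omega(z,K_\epsilon)=\Big(\sum_i\frac{2w_i}{d_i}+o(1)\Big)\log\epsilon.$$

Use the inner ellipsoid in (28), and the outer one as the only covering set in the derivation of (29). Letting $\eta\to0$ gives (18). □

### E. The Risk up to o(1)

We work in normalized coordinates. For a prior $\mu$ on $\mathcal D$, put $\rho^2=\int|\theta|^2d\mu$.

**Lemma 16.** *For all $t\ge1$,*
$$\big\|\mathbb E\operatorname{Cov}(\theta\mid X^t)-M_\mu(t)\big\|\le Ct^{-1}\big(\rho^{1/2}+t^{-1/4}\big).$$

*Proof.* Fix a unit vector $v$. Let $Y_s=\sqrt s\,v^{\mathrm T}\theta+N_0$ and $Z_i=\theta+N_i$, with independent standard Gaussian noises. In $I(\theta;X^t,Y_s)$ we replace $X_i$ by $Z_i$, one index at a time.

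At step $i$, let $\mathcal G$ be generated by $Y_s$ and the other $t-1$ observations, and let $m=\mathbb E[\theta\mid\mathcal G]$. At least half of these observations are of the same kind. So, as in (12), $\mathbb E|\theta-m|^4\le Ct^{-2}$. The Gaussian location model satisfies Assumption R, and $\|J(m)-I_l\|\le C|m|$. Applying Lemma 5 to both models gives

$$\big|I(\theta;X_i\mid\mathcal G)-I(\theta;Z_i\mid\mathcal G)\big|\le C\,\mathbb E\big[|m||\theta-m|^2+|\theta-m|^3\big]\le C(\rho t^{-1}+t^{-3/2}).$$

With $\zeta=\rho+t^{-1/2}$, it follows that $|I(\theta;X^t,Y_s)-I(\theta;Z^t,Y_s)|\le C\zeta$ for all $s\ge0$. Subtracting the case $s=0$ gives

$$\big|I(\theta;Y_s\mid X^t)-I(\theta;Y_s\mid Z^t)\big|\le C\zeta.$$

For a bounded scalar $\xi$ and $Y=\sqrt s\,\xi+N_0$, the first two derivatives of $I(\xi;Y)$ in $s$ are $\frac12\mathbb E\operatorname{Var}(\xi\mid Y)$ and $-\frac12\mathbb E[\operatorname{Var}(\xi\mid Y)^2]$ [18], [27]. Hence

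$$\big|I(\xi;Y)-\tfrac s2\operatorname{Var}\xi\big|\le\tfrac{s^2}4\,\mathbb E(\xi-\mathbb E\xi)^4.$$

Apply this to $v^{\mathrm T}\theta$, conditionally on $X^t$ and on $Z^t$. We obtain

$$\big|v^{\mathrm T}\big(\mathbb E\operatorname{Cov}(\theta\mid X^t)-M_\mu(t)\big)v\big|\le C(\zeta/s+s/t^2).$$

Now take $s=t\sqrt\zeta$. □

*Proof of Theorem 10.* Put $\tau=\lceil e^{(\log L)^2}\rceil$. Extend $U$ from $\mathcal D$ to a nonnegative Lipschitz function on $\mathbb R^l$. Then $\mathcal F_L(\mu^{(\tau)})$ is defined, and

$$L\Big|\int U\,d\mu^{(\tau)}-\int U\,d\mu\Big|\le CL\tau^{-1/2}=o(1). \tag{30}$$

*Step 1: Concentration.* Call a sequence of priors *concentrated* if $\int U\,d\mu=O(L^{-1}\log L)$. The Łojasiewicz inequality [26] gives $U(\theta)\ge c|\theta|^p$ on $\mathcal D$ for some $p\ge2$. So a concentrated sequence has $\rho=O(L^{-a})$ for some $a>0$.

By (11) and (28), priors with $\beta_n(\mu)\ge R_n-O(1)$ are concentrated. By Lemma 4(a), every prior on $\mathcal D$ with finite entropy satisfies

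$$2wh(\mu)-C\le w\operatorname{tr}\mathbf H(\mu)-\operatorname{tr}[(wI_l-G_*)\mathbf H(\mu)]=\operatorname{tr}[G_*\mathbf H(\mu)]\le C.$$

The uniform prior on $\mathcal S_{1/L}$ thus shows that $\Phi(L)\ge-C\log L$. Hence priors with $\mathcal F_L(\mu)\ge\Phi(L)-O(1)$ are also concentrated.

*Step 2: Gaussian upper bound.* We show that every concentrated sequence satisfies

$$\beta_n(\mu)\le L\int V\,d\mu+\operatorname{tr}[W(0)\mathbf H(\mu^{(\tau)})]+o(1), \tag{31}$$

and that the same holds for the complementary weight.

For $t\le\tau$, use the posterior mean. By (12),

$$B_t(\mu)\le\operatorname{tr}\big[W(0)\,\mathbb E\operatorname{Cov}(\theta\mid X^t)\big]+C\rho/t.$$

Both matrices in Lemma 16 have norm at most $\rho^2$. So replacing the first by $M_\mu(t)$, for all $t\le\tau$, costs at most

$$C\rho^{1/2}\log\tau+C\sum_t\min\{\rho^2,t^{-5/4}\}=o(1).$$

Since $M_\mu$ is decreasing, Lemma 4(c) gives $\sum_{t\le\tau}M_\mu(t)\preceq\mathbf H(\mu^{(\tau)})+(\log\tau)I_l$.

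For $t>\tau$, the estimators $T_t$ cost at most $\log(n/\tau)\int V\,d\mu+o(1)$. Finally, $|V(0)-\int V\,d\mu|\log\tau\le C\rho\log\tau=o(1)$. This proves (31). The argument used only Assumption R and the bound on $\rho$, so it also applies to $W'$.

*Step 3: Smoothing gains nothing.* We show that, uniformly over priors $\mu$ on $\mathcal D$,

$$\mathcal F_L(\mu^{(\tau)})\le\Phi(L)+o(1). \tag{32}$$

Write $\mu^{(\tau)}=(1-q)\nu_1+q\nu_2$, where $\nu_1$ and $\nu_2$ are its conditional laws on $\mathcal D$ and on the complement. Let $d(y)=\operatorname{dist}(y,\mathcal D)$. The Cauchy–Schwarz inequality gives

$$q\int\big(\sqrt\tau\,d(y)+|y|^2\big)\,d\nu_2\le C\sqrt q.$$

By the cell decomposition, $\partial\mathcal D$ is a finite union of bounded Lipschitz graphs of lower dimension. Hence $\int_{\mathbb R^l\setminus\mathcal D}e^{-\sqrt\tau d(y)}dy\le C\tau^{-1/2}$. Gibbs' inequality then yields

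$$h(\nu_2)\le\sqrt\tau\int d(y)\,d\nu_2-\tfrac12\log\tau+C.$$

Let $g$ be the smallest eigenvalue of $G_*$. Split $G_*=gI_l+(G_*-gI_l)$ and use Lemma 4(a). This gives $\mathcal F_L(\nu_2)\le2gh(\nu_2)+C\int|y|^2d\nu_2$, and so

$$q\,\mathcal F_L(\nu_2)\le-gq\log\tau+C\sqrt q.$$

By Lemma 4(d),

$$\mathcal F_L(\mu^{(\tau)})\le\Phi(L)-q\big(\Phi(L)+g\log\tau\big)+C\sqrt q\le\Phi(L)+\frac{C}{\Phi(L)+g\log\tau}.$$

The denominator tends to $+\infty$ by Step 1. This proves (32).

*Step 4: Lower bound.* Choose $\mu$ with $\mathcal F_L(\mu)=\Phi(L)-o(1)$. By (30) and (32),

$$\operatorname{tr}\big[G_*\big(\mathbf H(\mu^{(\tau)})-\mathbf H(\mu)\big)\big]\le o(1).$$

The matrix difference is positive semidefinite by Lemma 4(c), and $G_*\succ0$. So the difference tends to zero. Now apply Lemma 6, and then (31) for the complementary weight:

$$\begin{aligned}\beta_n(\mu)&\ge w\big(lL+\operatorname{tr}\mathbf H(\mu)\big)-L\int(wl-V)\,d\mu-\operatorname{tr}[(wI_l-G_*)\mathbf H(\mu)]-o(1)\\&=V^*L+\mathcal F_L(\mu)-o(1).\end{aligned}$$

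*Step 5: Upper bound.* Choose $\mu$ with $\beta_n(\mu)=R_n-o(1)$. This sequence is concentrated, so (30), (31) and (32) give $R_n\le V^*L+\Phi(L)+o(1)$. □

*Proof of Corollary 11.* (a) By Lemma 4(a) and Gibbs' variational principle,

$$\Phi(L)=2g\log\int_{\mathcal D}e^{-LU/(2g)}\,d\theta-V^*\log2\pi e.$$

The integral concentrates at $0$, where $\det J=1$. This gives (22), whose form is invariant under the normalization.

(b) Optimizing first over the eigenvalues of $K$ and then over its eigenbasis, as in [20], gives for $a>0$

$$\max_{K\succ0}\big\{\operatorname{tr}[G_*\log K]-a\operatorname{tr}[QK]\big\}=D_{\mathrm M}(G_*\|Q)-V^*\log(ea)=:\varphi(a). \tag{33}$$

The maximum is attained at $K_*/a$.

Fix $\delta\in(0,1)$ and choose $r$ so that $U(\theta)\ge(1-\delta)\theta^{\mathrm T}Q\theta$ for $|\theta|\le r$. By Lemma 4(a) and (33), priors on this ball have $\mathcal F_L\le\varphi((1-\delta)L)$. Priors outside it have $\mathcal F_L\le C-c_rL$. By Lemma 4(d), for large $L$ a prior with mass $q$ outside the ball has

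$$\mathcal F_L\le\varphi((1-\delta)L)-\tfrac12c_rqL+C\sqrt q\le\varphi((1-\delta)L)+o(1).$$

Letting $\delta\to0$ gives $\Phi(L)\le\varphi(L)+o(1)$.

Conversely, let $\nu_R$ be $\mathcal N(0,K_*)$ conditioned on the ball of radius $R$. As $R\to\infty$, the positive semidefinite matrix $\log\operatorname{Cov}(\nu_R)-\mathbf H(\nu_R)$ has trace tending to zero. So $\mathbf H(\nu_R)\to\log K_*$. Scale $\nu_R$ by $L^{-1/2}$ and use Lemma 4(b). Letting $L\to\infty$ and then $R\to\infty$ gives $\Phi(L)\ge\varphi(L)-o(1)$. □

### F. The Explicit Estimator

*Proof of Theorem 12.* Let $a=(1-\delta)L$ and $A_t=tK_*(tK_*+aI_l)^{-1}$. Constants may now depend on $\delta$. We have $\|A_t\|\le C\min(1,t/L)$ and $\|I_l-A_t\|\le C\min(1,L/t)$. Stationarity in (33) means that

$$\int_0^\infty(I_l+sK_*)^{-1}G_*(I_l+sK_*)^{-1}ds=Q.$$

Comparing sums with integrals therefore gives

$$\begin{aligned}\sum_{t\le n}(I_l-A_t)G_*(I_l-A_t)&=a(Q+o(1)),\\ \sum_{t\le n}t^{-1}\operatorname{tr}[G_*A_t^2]&=V^*L+\varphi(a)+o(1).\end{aligned} \tag{34}$$

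First consider the estimators $A_tT_t$ at a parameter with $|\theta|\le2r$. Their error is $A_t(T_t-\theta)-(I_l-A_t)\theta$. We bound the three terms of the cumulative risk with (8).

- *Noise.* The quantity $\operatorname{tr}[A_tW(\theta)A_tJ^{-1}(\theta)]-\operatorname{tr}[G_*A_t^2]$ equals $-U(\theta)\mathbb 1\{t>L\}+O(|\theta|\min(t/L,L/t))$. Also $\sum_t\|A_t\|^2t^{-4/3}=o(1)$. So this term is at most $V^*L+\varphi(a)-(1-o(1))LU(\theta)+C|\theta|+o(1)$.
- *Shrinkage bias.* By (34), this term is at most $(1+Cr+o(1))(1-\delta)L\,\theta^{\mathrm T}Q\theta$.
- *Cross term.* This is at most $C|\theta|\sum_tt^{-2/3}\min(t/L,L/t)\le CL^{1/3}|\theta|$.

If $r$ is small compared with $\delta$, the total is at most

$$V^*L+\varphi(a)-cL|\theta|^2+o(1), \tag{35}$$

uniformly in $|\theta|\le2r$.

We now return to (24) and distinguish three cases.

If $|\theta|\le r/2$, the estimator differs from $A_tT_t$ only for $t>\sqrt L$, and then with probability $O_r(t^{-2})$. The losses are bounded, so this adds $o(1)$ to (35).

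If $r/2<|\theta|\le2r$, the rounds $t\le L^2$ add at most the risk of $T_t$, which totals $O(\log L)$. Since $|A_tT_t-T_t|\le CL/t$, the later rounds add at most $C\sum_{t>L^2}(Lt^{-3/2}+L^2t^{-2})=O(1)$. The term $-cL|\theta|^2$ in (35) absorbs both.

If $|\theta|>2r$, then for $t>\sqrt L$ the estimator equals $T_t$ except with probability $O_r(t^{-2})$. Its cumulative risk is at most $V(\theta)L+O_r(\sqrt L)$, and $V(\theta)\le V^*-c_r$.

In every case the risk is at most $V^*L+\varphi(a)+o(1)$. By (23), this equals $R_n+V^*\log\frac1{1-\delta}+o(1)$. □
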